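\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\gl}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Maximum Norm Growth and Decay]{On Maximum Norm Growth and Decay for Coupled Wave Equations in 1D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove sharp large-time estimates in $L^p$, $1\le p\le\infty$, for a string coupled to a heat equation and for a string with an acoustic boundary condition. The coefficients of the string are positive and of class $C^r$ with $r\ge1$, so that the energy of classical solutions decays polynomially. For the wave-heat system the maximum norm of the solution operator stays bounded as $t\to\infty$ if $r\ge3/2$, while for $1<r<3/2$ its worst-case growth is exactly $t^{3-2r}$. For the acoustic boundary condition and $r\ge3$ this norm grows like $t^{1/4}$ unless an explicit constant vanishes, in which case it stays bounded. The uniform decay of classical solutions is slowed down by the same factors. The proofs reduce a class of passive interconnections to scalar Fourier multipliers.
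\end{abstract}

\maketitle

\section{Introduction}

Our aim is to determine the pointwise size of the solutions of some polynomially stable coupled systems. The energy of a string controls its velocity and strain in the mean square sense, but it does not prevent them from concentrating. We ask whether such concentration takes place in the two models studied by Paunonen in~\cite{Pau19b}. These are the wave-heat system
\begin{subequations}\label{eq:WH}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi, && -1<\xi<0,\\
w_t(\xi,t)&=w_{\xi\xi}(\xi,t), && 0<\xi<1,\\
v_\xi(-1,t)&=0,\qquad w(1,t)=0,\\
v_t(0,t)&=w(0,t),\qquad T(0)v_\xi(0,t)=w_\xi(0,t)
\end{align}
\end{subequations}
and the string with an acoustic boundary condition
\begin{subequations}\label{eq:ABC}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi,\qquad 0<\xi<1,\\
m\delta_{tt}(t)&=-d\delta_t(t)-k\delta(t)-\beta v_t(1,t),\\
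v_\xi(1,t)&=\delta_t(t),\qquad v_t(0,t)=0.
\end{align}
\end{subequations}
Throughout, $m,d,k,\beta>0$, and $\rho$ and $T$ are strictly positive and of class $C^r$, $r\ge1$, on the closed interval.

The energy of such systems is well understood~\cite{ZhaZua04,BatPau16,Bea76,RivQin03}. Using the framework of~\cite{Pau19a}, it was shown in~\cite{Pau19b} that for all $C^1$ coefficients the energy of a classical solution is $o(t^{-4})$ for~\eqref{eq:WH} and $o(t^{-1})$ for~\eqref{eq:ABC}. Later work treats networks, higher dimensions, and degenerate or rough heat equations~\cite{NicPau25,Teb22,Hey26}, always in Hilbert space norms. An $L^p$ theory exists for strings with interior damping~\cite{Har09,ChiNgu22}, and~\cite{ChiNgu22} includes exponential decay under dynamic boundary conditions. Abstract results on Banach spaces turn resolvent estimates into decay estimates, either for semigroups already known to be bounded~\cite{BatDuy08} or at the cost of extra smoothness of the data~\cite{RozVer18}. We are not aware of earlier sharp $L^p$ estimates for~\eqref{eq:WH} or~\eqref{eq:ABC} with $p\ne2$, even for constant coefficients.

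Let $T_e(t)$ be the contraction semigroup which governs the state $(v_t,v_\xi,w)$ or $(v_t,v_\xi,\delta,\delta_t)$ in the energy space $X$, and let $A_e$ be its generator. We write $\norm{\cdot}_p$ for the sum of the $L^p$-norms (or absolute values) of the components, and we study
\begin{equation}\label{eq:G}
G_{p,j}(t)=\sup\bigl\{\norm{T_e(t)A_e^{-j}f}_p : f\in X,\ \norm{f}_p\le1\bigr\},\qquad j\in\{0,1\}.
\end{equation}
Thus $G_{p,0}$ is the largest possible amplification, and $G_{p,1}$ is the uniform decay rate of classical solutions. For $p=\infty$ our main findings are the following.
\begin{itemize}
\item[1.] For~\eqref{eq:WH} with $r\ge3/2$ we have $G_{\infty,0}(t)\asymp1$ and $G_{\infty,1}(t)\asymp t^{-2}$. For $1<r<3/2$ both upper bounds acquire the factor $t^{3-2r}$, and some nearly constant coefficients attain them.
\item[2.] For~\eqref{eq:ABC} with $r\ge3$ the answer depends on an explicit number $\Gamma_0$. If $\Gamma_0\ne0$, as for all constant coefficients, then $G_{\infty,0}(t)\asymp t^{1/4}$ and $G_{\infty,1}(t)\asymp t^{-1/4}$. If $\Gamma_0=0$, then $G_{\infty,0}(t)\asymp1$ and $G_{\infty,1}(t)\asymp t^{-1/2}$.
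\item[3.] For~\eqref{eq:ABC} with $1\le r<5/2$ we have $G_{\infty,0}(t)\lesssim t^{1/(2r-1)}$, and no smaller exponent works for all $C^r$ coefficients.
\end{itemize}
So the shape of the string, which does not affect the rate of energy decay, decides whether bounded data can produce unbounded waves.

The growth occurs when the phases of the high modes drift apart before these modes are damped. This mechanism is classical for difference schemes~\cite{Tho65,BreTho75}, and our multiplier estimates follow that tradition. The exponent $\abs{1/4-1/(2p)}$ which we find for~\eqref{eq:ABC} also governs the powers of the identity minus the Volterra operator~\cite{MonSan05}. We further use transformation operators~\cite{LevSar91}, the idea of viewing eigenvalue corrections as Fourier coefficients~\cite{AlbHry05}, and a power series argument for nonharmonic exponentials~\cite{DufEac42}. Our rough coefficients are modelled on the Hardy--Littlewood series~\cite[Ch.~V]{Zyg59}.

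Section~\ref{sec:abstract} contains a general result for a string attached to a passive system. It is applied to~\eqref{eq:WH} in Section~\ref{sec:WH} and to~\eqref{eq:ABC} in Section~\ref{sec:ABC}.

We write $R(\gl,A)=(\gl-A)^{-1}$, $a_+=\max\{a,0\}$, $\Z'=\Z+\frac12$, and
\[
\theta=\abs{1-2/p},\qquad 1\le p\le\infty.
\]
The space $C^\sigma$ is the H\"older space, with its classical meaning for integer $\sigma$. The notation $f\lesssim g$ means $f\le Cg$, where $C$ may depend on the system and on $p$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Estimates for $G_{p,j}(t)$ are asserted for all sufficiently large $t$. Operators are always defined on $L^2$, and their $L^p$ bounds refer to arguments in $L^2\cap L^p$.

\section{Strings Coupled with Abstract Systems}\label{sec:abstract}

Both models can be brought to the form
\begin{subequations}\label{eq:sys}
\begin{gather}
\partial_tz_1=\partial_xz_2+qz_2,\qquad \partial_tz_2=\partial_xz_1-qz_1,\qquad 0<x<\pi,\\
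z_1(0,t)=0,\qquad u_c(t)=-z_1(\pi,t),\qquad z_2(\pi,t)=y_c(t),\\
\dot x_c=A_cx_c+B_cu_c,\qquad y_c=C_cx_c,
\end{gather}
\end{subequations}
where $q$ is real and continuous. The \emph{load} $(A_c,B_c,C_c,0)$ is a regular linear system with scalar input and output on $X_c=L^2(\Omega)$, where $\Omega$ has finite measure. We write $C_c$ also for its $\Lambda$-extension, and $P_c(\gl)=C_cR(\gl,A_c)B_c$. As in~\cite{Pau19b} the load is impedance passive:
\[
\re\langle A_cx_c+B_cu,x_c\rangle\le\re\bigl(u\,\overline{C_cx_c}\bigr)\qquad\text{if } A_cx_c+B_cu\in X_c.
\]
The operator $A_e$ of~\eqref{eq:sys} acts in $X=L^2(0,\pi)^2\times X_c$. Its domain consists of the pairs $(z,x_c)$ with $z\in H^1(0,\pi)^2$, $z_1(0)=0$, $A_cx_c-B_cz_1(\pi)\in X_c$ and $z_2(\pi)=C_cx_c$. It is dissipative, and it is maximal by the resolvent formula~\eqref{eq:res} below. Hence it generates a contraction semigroup $T_e(t)$, and we define $G_{p,j}$ by~\eqref{eq:G}.

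We assume that the following hold for some $\omega\in(0,1)$, where $\Sigma$ is the closed sector $\abs{\arg(\gl+\omega)}\le\pi/2+\omega$. They remain true when $\omega$ is decreased.
\begin{itemize}
\item[(A1)] $\Sigma$ lies in the resolvent set of $A_c$, and uniformly for $\gl\in\Sigma$,
\[
\norm{R(\gl,A_c)f}_\infty+\abs{C_cR(\gl,A_c)f}\lesssim\norm{f}_1,\qquad\norm{R(\gl,A_c)B_c}_\infty\lesssim1.
\]
\item[(A2)] Each of $C_cR(\gl,A_c)f$ and $\int_\Omega f\,R(\gl,A_c)B_c$ is the Laplace transform of a function $g$ with $\norm{e^{\omega t}g}_{L^p(0,\infty)}\lesssim\norm{f}_p$ for $1\le p\le\infty$.
\item[(A3)] $\re P_c(is)>0$ for real $s\ne0$, and $\re P_c(is)\asymp\abs{s}^{-\alpha}$ for $\abs{s}\ge1$. As $\gl\to\infty$ in $\Sigma$, either $0<\alpha<1$ and $P_c(\gl)=O(\abs{\gl}^{-\alpha})$, or $\alpha=2$ and $P_c(\gl)=\kappa/\gl+O(\abs{\gl}^{-2})$ with $\kappa>0$.
\end{itemize}
When $\alpha=2$ we set
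\begin{equation}\label{eq:Gamma}
\Gamma=\kappa+\frac12\Bigl(\int_0^\pi q(x)^2\,dx-q(0)-q(\pi)\Bigr).
\end{equation}
We call~\eqref{eq:sys} \emph{dispersive} if $\alpha=2$ and $\Gamma\ne0$. We put $\chi=1/4$ for dispersive systems and $\chi=0$ for all others.

\begin{proposition}\label{prp:main}
Assume \textup{(A1)--(A3)}, let $0\le\sigma\le\alpha$, and set $\nu=\min\{\alpha,\sigma+1/2\}$. The following hold for all $1\le p\le\infty$ and $j\in\{0,1\}$.
\begin{itemize}
\item[(a)] If $q\in C^\sigma[0,\pi]$, then $G_{p,j}(t)\gtrsim t^{-j/\alpha}$ and
\[
G_{p,0}(t)\lesssim t^{\theta\max\{\chi,\,1-\sigma/\nu\}},\qquad
G_{p,1}(t)\lesssim t^{-1/\alpha+\theta\max\{\chi,\,(\nu-\sigma)/\alpha\}}.
\]
\item[(b)] If the system is dispersive and $q\in C^{3/2}[0,\pi]$, then $G_{p,j}(t)\asymp t^{-j/2+\theta/4}$.
\item[(c)] If $0<\sigma<\alpha$ and $\sigma\ne1$, there are $q\in C^\sigma[0,\pi]$ of arbitrarily small norm, independent of $p$ and $j$, such that
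\begin{equation}\label{eq:rough}
G_{p,j}(t)\gtrsim t^{-j/\nu+\theta(1-\sigma/\nu)}.
\end{equation}
If in addition $\alpha=2$ and $\kappa$ is below a positive threshold depending only on $\sigma$, then~\eqref{eq:rough} also holds for some $q\in C^\sigma[0,\pi]$ with $\Gamma=0$.
\end{itemize}
\end{proposition}

The proof rests on three lemmas, in which (A1)--(A3) hold and $q\in C^\sigma[0,\pi]$.

\subsection{The transformation kernel}

Let $\phi(x,\gl)=(\phi_1,\phi_2)$ solve
\begin{equation}\label{eq:ode}
\phi_1'=\gl\phi_2+q\phi_1,\qquad\phi_2'=\gl\phi_1-q\phi_2
\end{equation}
with $\phi(0,\gl)=(0,1)$, and let $\triangle=\{(x,\tau):0\le\tau\le x\le\pi\}$.

\begin{lemma}\label{lem:kernel}
There is a real $K\in C^\sigma(\triangle)$ such that
\begin{equation}\label{eq:K}
(\phi_2\pm\phi_1)(x,\gl)=e^{\pm\gl x}+\int_0^xK(x,\tau)e^{\pm\gl(x-2\tau)}\,d\tau.
\end{equation}
The function $h=K(\pi,\cdot)$ satisfies $h(0)=\int_0^\pi q^2-q(0)$ and $h(\pi)=-q(\pi)$. The map $q\mapsto h$ is a homeomorphism between two neighbourhoods of $0$ in the real space $C^\sigma[0,\pi]$.
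\end{lemma}

\begin{proof}
The functions $y_\pm=\phi_2\pm\phi_1$ are determined by
\[
y_\pm(x)=e^{\pm\gl x}-\int_0^xe^{\pm\gl(x-s)}q(s)y_\mp(s)\,ds.
\]
By Fubini's theorem, \eqref{eq:K} solves these equations provided that
\begin{equation}\label{eq:Volt}
K(x,\tau)+(V_qK)(x,\tau)=-q(\tau),\qquad (V_qK)(x,\tau)=\int_\tau^xq(s)K(s,s-\tau)\,ds.
\end{equation}
Substitute $s=\tau+u(x-\tau)$, $0\le u\le1$. This produces the factor $x-\tau$, and $(x,\tau)\mapsto(s,s-\tau)$ is a linear map of $\triangle$ into itself. Hence $V_q^lK$ is an integral over $[0,1]^l$. Its integrand is a product of $l$ linear forms which are nonnegative on $\triangle$, and of $l$ copies of $(x,\tau)\mapsto q(x)$ and one copy of $K$, each composed with a linear self-map of $\triangle$. Such maps are uniformly bounded. Moreover, the $C^\sigma$-norm of a nonnegative linear form is at most a fixed multiple of its value at the centroid of $\triangle$. Since $0\le V_1^l1\le x^l/l!$, we obtain
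\[
\norm{V_q^l}_{C^\sigma\to C^\sigma}\le(C\norm{q}_{C^\sigma})^l/l!.
\]
So the Neumann series solves~\eqref{eq:Volt} in $C^\sigma(\triangle)$. It also shows that $q\mapsto h$ is analytic, with value $0$ and derivative $-I$ at $q=0$, and the inverse function theorem applies. Finally, \eqref{eq:Volt} gives $K(s,s)=-q(s)$ and then $K(\pi,0)=-q(0)+\int_0^\pi q^2$.
\end{proof}

\subsection{The resolvent and the eigenvalues}

Put $F_l(\gl)=\phi_l(\pi,\gl)$ and $\Delta=F_2+P_cF_1$. Let $\tilde\phi$ solve~\eqref{eq:ode} with $\tilde\phi(\pi,\gl)=(1,-P_c(\gl))$, so that $\tilde\phi_1\phi_2-\tilde\phi_2\phi_1\equiv\Delta$. Let $J=\operatorname{diag}(1,-1)$, and let a dot denote the bilinear product on $\C^2$. If $\gl\in\Sigma$ and $\Delta(\gl)\neq0$, variation of constants shows that $(\gl-A_e)(z,x_c)=(f,f_c)$ has the unique solution
\begin{equation}\label{eq:res}
\begin{aligned}
z(x)&=\frac{\phi(x)}{\Delta}\Bigl(C_cR(\gl,A_c)f_c+\int_x^\pi J\tilde\phi\cdot f\Bigr)+\frac{\tilde\phi(x)}{\Delta}\int_0^xJ\phi\cdot f,\\
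x_c&=R(\gl,A_c)f_c-z_1(\pi)R(\gl,A_c)B_c.
\end{aligned}
\end{equation}
Gronwall's inequality gives $\abs{\phi(x)}\lesssim e^{\abs{\re\gl}x}$ and $\abs{\tilde\phi(x)}\lesssim e^{\abs{\re\gl}(\pi-x)}$. By (A1),
\begin{equation}\label{eq:resbound}
\norm{R(\gl,A_e)}_{L^1\to L^\infty}\lesssim1+e^{\pi\abs{\re\gl}}/\abs{\Delta(\gl)},\qquad\gl\in\Sigma.
\end{equation}

The function $\Delta$ has no zeros with $\re\gl\ge0$. Indeed, at a zero we have $F_1\ne0$, and integrating $(\phi_1\overline{\phi_2})'$ gives
\[
\re\gl\int_0^\pi\abs{\phi}^2=\re\bigl(F_1\overline{F_2}\bigr)=-\abs{F_1}^2\re P_c(\gl).
\]
Passivity and (A3) leave only the possibility $\gl=0$. But $F_1(0)=0$ by~\eqref{eq:ode}.

Writing $\hat h(\gl)=\int_0^\pi h(\tau)e^{-2\gl\tau}\,d\tau$, we get from~\eqref{eq:K}
\begin{equation}\label{eq:F}
F_2(\gl)\pm F_1(\gl)=e^{\pm\pi\gl}\bigl(1+\hat h(\pm\gl)\bigr).
\end{equation}
By the Riemann--Lebesgue lemma, $\Delta(\gl)=\cosh\pi\gl+o(e^{\pi\abs{\re\gl}})$ as $\gl\to\infty$ in $\Sigma$. Thus~\eqref{eq:resbound} is bounded for large $\gl\in\Sigma$ outside the discs $\abs{\gl-in}<1/4$, $n\in\Z'$. By Rouch\'e's theorem, each disc with large $\abs{n}$ contains exactly one zero
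\[
\gl_n=in+\eps_n,\qquad \eps_n\to0,
\]
and this zero is simple. There are only finitely many other zeros in $\Sigma$.

By Hermite interpolation we can write $h=h_0+h_1$, where $h_0$ is a real polynomial and the extension of $h_1$ by zero belongs to $C^\sigma(\R)$. We fix such a decomposition. Let $\gamma=1$ for dispersive systems and $\gamma=\alpha$ otherwise, so that $\chi=(1-\gamma/\alpha)/2$.

\begin{lemma}\label{lem:eig}
There are a smooth function $\mu(s)$, defined for large real $\abs{s}$ and depending only on $P_c$ and $h_0$, and numbers $\varrho_n\ge0$ with $\sum_{\abs{n}\ge N}\varrho_n^2\lesssim N^{-2\sigma}$ for $N\geq1$, such that for large $\abs{n}$ and $\abs{s}$
\begin{gather}
-\re\eps_n\asymp\abs{n}^{-\alpha},\qquad-\re\mu(n)\asymp\abs{n}^{-\alpha},\label{eq:real}\\
\abs{\mu^{(l)}(s)}\lesssim\abs{s}^{-\gamma-l},\qquad l=0,1,2,\label{eq:symbol}\\
\eps_n-\mu(n)=\frac{i}{\pi}\int_0^\pi h_1(\tau)\sin(2n\tau)\,d\tau+o(1)\varrho_n=O(\varrho_n).\label{eq:rem}
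\end{gather}
If $\alpha=2$, then $\mu(s)=i\Gamma/(\pi s)+O(s^{-2})$. The sequences $\hat h(\pm\gl_n)$ and $\hat h'(\pm\gl_n)$ are square summable.
\end{lemma}

\begin{proof}
Let $\varrho_n$ be the maximum of $\abs{\hat h_1(\gl)}+\abs{\hat h_1(-\gl)}$ over $\abs{\gl-in}\le1/2$. The functions $h_1(\tau)e^{-2u\tau}$, $-1\le u\le1$, are bounded in $C^\sigma(\R)$ and supported in $[0,\pi]$. Their third differences with step $y\in(0,1)$ are therefore $O(y^\sigma)$ in $L^2$. Applying Plancherel's theorem and averaging over $0<y<1/N$, we get
\[
\int_{\abs{s}\ge N}\abs{\hat h_1(u+is)}^2\,ds\lesssim N^{-2\sigma},\qquad -1\le u\le1.
\]
The mean value inequality for $\abs{\hat h_1}^2$ gives the bound for $\varrho_n$. Since $\hat h_0(\gl)=O(1/\abs{\gl})$ in vertical strips, the last claim of the lemma follows by Cauchy's estimate.

By~\eqref{eq:F} and $e^{2\pi in}=-1$, the equation $\Delta(\gl_n)=0$ reads $\eps_n=\Theta_h(\gl_n)$, where
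\[
\Theta_h(\gl)=\frac1{2\pi}\log\frac{1+\hat h(-\gl)}{1+\hat h(\gl)}-\frac1{2\pi}\log\frac{1+P_c(\gl)}{1-P_c(\gl)}.
\]
Both $\Theta_h$ and $\Theta_h'$ tend to zero at infinity in vertical strips. Since $h$ is real, the first term is purely imaginary on $i\R$, and so $\re\Theta_h(is)\sim-\re P_c(is)/\pi$. The first part of~\eqref{eq:real} now follows from
\[
\re\eps_n=\re\Theta_h(i\im\gl_n)+o(1)\re\eps_n.
\]

Integration by parts gives $\hat h_0(\gl)=Q_0(1/\gl)-e^{-2\pi\gl}Q_\pi(1/\gl)$, with polynomials $Q_\tau(\zeta)=\frac12h(\tau)\zeta+O(\zeta^2)$. Insert this in $\Theta_{h_0}(\gl)$, replace $e^{\pm2\pi\gl}$ by $-e^{\pm2\pi\eps}$, and put $\gl=is+\eps$ elsewhere. The resulting function $\Xi(s,\eps)$ satisfies $\Xi(n,\eps)=\Theta_{h_0}(in+\eps)$ for $n\in\Z'$. It is holomorphic for $\abs{\eps}<1$ and large $s$ in a double sector around $\R$, where it is $O(\abs{s}^{-\min\{\alpha,1\}})$. By the contraction principle, $\mu=\Xi(s,\mu)$ has a unique solution $\mu(s)$ with $\abs{\mu(s)}\le1/4$. It is holomorphic and obeys the same bound. If $\alpha=2$, inserting this bound in the equation and using Lemma~\ref{lem:kernel} gives
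\[
\mu(s)=-\frac{h(0)+h(\pi)+2\kappa}{2\pi is}+O(\abs{s}^{-2})=\frac{i\Gamma}{\pi s}+O(\abs{s}^{-2}).
\]
In all cases $\mu(s)=O(\abs{s}^{-\gamma})$ in the sector, and Cauchy's estimates give~\eqref{eq:symbol}. Since $\mu(n)=\Theta_{h_0}(in+\mu(n))$, the second part of~\eqref{eq:real} is proved like the first.

Subtracting the equations for $\eps_n$ and $\mu(n)$, we find
\[
(1+o(1))(\eps_n-\mu(n))=(\Theta_h-\Theta_{h_0})(\gl_n)=\frac{\hat h_1(-\gl_n)-\hat h_1(\gl_n)}{2\pi}+o(1)\varrho_n.
\]
Replacing $\gl_n$ by $in$ on the right costs $O(\abs{\eps_n}\varrho_n)$, and~\eqref{eq:rem} follows.
\end{proof}

\subsection{Reduction to a Fourier multiplier}

Let $e_n(x)=e^{inx}$, $n\in\Z'$. For a bounded sequence $a$ define $\Op(a)e_n=a_ne_n$, and let $\norm{a}_{\MM_p}$ be the norm of $\Op(a)$ on $L^p(-\pi,\pi)$. This norm is unchanged when $a_n$ is multiplied by $e^{int}$ or $p$ is replaced by the conjugate exponent. We also have the standard inequalities
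\begin{gather}
\norm{a}_{\ell^\infty}\le\norm{a}_{\MM_p}\le\norm{a}_{\ell^\infty}^{1-\theta}\norm{a}_{\MM_\infty}^\theta,\qquad\norm{a}_{\MM_\infty}\le\norm{a}_{\ell^2},\label{eq:interp}\\
\norm{a}_{\MM_\infty}\lesssim\norm{a}_{\ell^2}^{1/2}\norm{(a_{n+1}-a_n)_n}_{\ell^2}^{1/2}.\label{eq:CB}
\end{gather}
The last one is the Carlson--Beurling inequality. It follows by applying the Cauchy--Schwarz inequality to $\sum a_ne_n$ on $\abs{x}<y$ and on $\abs{x}>y$, and optimising in $y$.

Fix a smooth $\psi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For dyadic integers $N$ put $\psi_N(n)=\psi(n/N)-\psi(2n/N)$. By~\eqref{eq:CB}, the sums $\sum_{N>N'}\psi_N=1-\psi(\cdot/N')$ are uniformly bounded in $\MM_\infty$.

\begin{lemma}\label{lem:red}
If the dyadic integer $N_0$ is large enough and
\[
a_n(t)=(1-\psi(n/N_0))\,n^{-j}e^{t\eps_n},
\]
then $G_{p,j}(t)\asymp\norm{a(t)}_{\MM_p}\gtrsim t^{-j/\alpha}$. The same holds if $T_e(t)A_e^{-j}$ in~\eqref{eq:G} is replaced by its compression to the string component $L^2(0,\pi)^2$.
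\end{lemma}

\begin{proof}
Decrease $\omega$ so that $\Delta\ne0$ on $\partial\Sigma$. By~\eqref{eq:symbol} and~\eqref{eq:CB} we have $\norm{\psi_N\mu}_{\MM_\infty}\lesssim N^{-\gamma}$, and $\eps_n-\mu(n)$ is square summable. Hence for large $N_0$ the sequence $(1-\psi(2n/N_0))\eps_n$, extended by zero to all of $\Z'$, has $\MM_\infty$-norm less than $\min\{1/5,\omega/2\}$. In this proof $\eps$ denotes this sequence, and $\gl_n=in+\eps_n$ for all $n\in\Z'$. Nothing has changed for $\abs{n}>N_0$.

\emph{Step 1: the expansion.} For $\abs{n}>N_0$ we have $\phi=F_1\tilde\phi$ at $\gl_n$. By~\eqref{eq:res}, the residue of $R(\gl,A_e)$ at $\gl_n$ is $\Pi_n=c_n\Psi_n(\cdot)\Phi_n$, where $c_n=1/(F_1\Delta')(\gl_n)$ and
\begin{align*}
\Phi_n&=\bigl(\phi(\cdot,\gl_n),\,-F_1(\gl_n)R(\gl_n,A_c)B_c\bigr),\\
\Psi_n(f,f_c)&=\int_0^\pi J\phi(x,\gl_n)\cdot f(x)\,dx+F_1(\gl_n)C_cR(\gl_n,A_c)f_c.
\end{align*}
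We use these formulas for $\Phi_n$ and $\Psi_n$ for all $n$, and put $c_n=-1/\pi$ for $\abs{n}<N_0$.

For $f\in D(A_e)$ and $t\ge1$, the vector $T_e(t)f$ is the limit of $\frac1{2\pi i}\int_{1-iL}^{1+iL}e^{\gl t}R(\gl,A_e)f\,d\gl$ as $L\to\infty$~\cite[Cor.~III.5.15]{EngNag00}. We take integers $L$ and move the contour to $\partial\Sigma$. On the segments $\im\gl=\pm L$ the resolvent is uniformly bounded, so $R(\gl,A_e)f=\gl^{-1}(f+R(\gl,A_e)A_ef)=O(1/L)$ there. Therefore
\begin{equation}\label{eq:expansion}
T_e(t)f=\lim_{L\to\infty}\sum_{N_0<\abs{n}<L}(1-\psi(n/N_0))e^{\gl_nt}\Pi_nf+E(t)f.
\end{equation}
Here $E(t)$ consists of the integral over $\partial\Sigma$ and of multiples of finitely many residues in the open left half-plane. By~\eqref{eq:resbound}, both $E(t)$ and $E(t)A_e^{-1}$ decay exponentially as operators from $L^1$ to $L^\infty$.

\emph{Step 2: harmless multipliers.} At a zero of $\Delta$ we have
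\[
F_1\Delta'=F_1F_2'-F_2F_1'+P_c'F_1^2,
\]
and $P_c'(\gl_n)=O(1/\abs{n})$ by Cauchy's estimate. So~\eqref{eq:F} and Lemma~\ref{lem:eig} show that $1/c_n+\pi$ and $F_1(\gl_n)-e^{i\pi n}\cosh\pi\eps_n$ are square summable. So is $\gl_n/n-i$. Hence $(c_n)$ and $(\gl_n/n)$ are invertible elements of the Banach algebra $\MM_\infty$, and $(F_1(\gl_n))\in\MM_\infty$.

\emph{Step 3: synthesis and analysis.} Define $U=(U_1,U_2)$ by $Ue_n=\Phi_n$, and put
\[
Y(f,f_c)=Y_1f+Y_2f_c=\sum_n\Psi_n(f,f_c)e_n.
\]
We claim that $U$ and $Y$ are bounded, and $U_1$ and $Y_1$ boundedly invertible, in every $L^p$-norm.

The operator $S=\sum_{l\ge0}x^l\Op(\eps)^l/l!$ maps $e_n$ to $e^{\gl_nx}$ and satisfies $\norm{S-I}\le e^{\pi/5}-1<1$. Define $W:L^p(-\pi,\pi)\to L^p(0,\pi)^2$ by
\[
\bigl((Wf)_2\pm(Wf)_1\bigr)(x)=f(\pm x)+\int_0^xK(x,\tau)f(\pm(x-2\tau))\,d\tau.
\]
It is invertible, because the integral is a Volterra operator with respect to $\abs{x}$ with a bounded kernel. By~\eqref{eq:K} we have $U_1=WS$. Moreover, $(Y_1f)(x)=2\pi(U_1^\top Jf)(-x)$, where $\top$ denotes the transpose. This proves the claims on $U_1$ and $Y_1$.

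Next let $g$ be as in (A2). Then
\[
\int_0^\infty g(t)e^{-\gl_nt}\,dt=\sum_{l\ge0}\frac{(-\eps_n)^l}{l!}\int_{-\pi}^\pi g_l(x)e^{-inx}\,dx,
\]
where $g_l$ is the $2\pi$-antiperiodisation of $t^lg(t)$. As $t^l\le l!\,(2/\omega)^le^{\omega t/2}$, we have $\norm{g_l}_p\lesssim l!\,(2/\omega)^l\norm{e^{\omega t}g}_p$. Since $\norm{\eps}_{\MM_\infty}<\omega/2$, the numbers on the left are the Fourier coefficients of a function with $L^p$-norm $\lesssim\norm{e^{\omega t}g}_p$. By (A2) and Step 2, $Y_2$ and $U_2^\top$ are bounded for every $p$. By duality so is $U_2$.

\emph{Step 4: conclusion.} Since $\Pi_nA_e^{-1}=\gl_n^{-1}\Pi_n$, we obtain from~\eqref{eq:expansion} by density
\[
T_e(t)A_e^{-j}=U\Op\bigl(c_n(n/\gl_n)^je^{int}a_n(t)\bigr)Y+E(t)A_e^{-j}.
\]
By Steps 2 and 3, both the first term and its compression $U_1\Op(\cdots)Y_1$ have $L^p$-norm comparable to $\norm{a(t)}_{\MM_p}$. The second term is negligible, since $\norm{a(t)}_{\ell^\infty}\asymp t^{-j/\alpha}$ by~\eqref{eq:real}.
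\end{proof}

\subsection{Estimates for the multiplier}

For the lower bounds we use van der Corput's test~\cite[Ch.~V, \S4]{Zyg59}. It states that if $\varphi$ is real and $\abs{\varphi''}\asymp1/M$ on an interval of length at most $M$, where $M\ge1$, then the sum of $e^{i\varphi(n)}$ over this interval is $O(\sqrt M)$.

Let $I\subset\Z'\cap(N,2N)$ consist of $M$ consecutive points, where $N\ge2N_0$. Suppose that numbers $y_n$ satisfy, for all subintervals $I'\subset I$,
\begin{equation}\label{eq:test}
\Bigl\lVert\sum_{n\in I'}y_ne_n\Bigr\rVert_\infty\lesssim\sqrt M,\qquad\Bigl\lvert\sum_{n\in I}y_ne^{t\eps_n}\Bigr\rvert\gtrsim M.
\end{equation}
Then
\begin{equation}\label{eq:lower}
G_{p,j}(t)\gtrsim N^{-j}M^{\theta/2}.
\end{equation}
To see this we may assume $p\ge2$. The function $f=\sum_I(n/N)^jy_ne_n$ satisfies $\norm{f}_p\lesssim\sqrt M$ by summation by parts, and $\abs{(\Op(a(t))f)(0)}\gtrsim N^{-j}M$. Functions $g$ with frequencies in $I$ obey Nikolskii's inequality $\norm{g}_\infty\lesssim M^{1/p}\norm{g}_p$. Hence $\norm{a(t)}_{\MM_p}\gtrsim N^{-j}M^{1/2-1/p}$, and Lemma~\ref{lem:red} applies.

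\begin{proof}[Proof of Proposition~\ref{prp:main}]
(a) The lower bound is part of Lemma~\ref{lem:red}. By~\eqref{eq:interp} and $\norm{a(t)}_{\ell^\infty}\asymp t^{-j/\alpha}$, it suffices to prove the upper bounds for $p=\infty$. Write
\[
a(t)=\sum_{N>N_0}\psi_Nn^{-j}e^{t\mu}+\tilde a.
\]
Below, $c$ denotes a small positive constant. By~\eqref{eq:real}, \eqref{eq:symbol} and~\eqref{eq:CB},
\begin{align*}
\norm{\psi_Nn^{-j}e^{t\mu}}_{\MM_\infty}&\lesssim N^{-j}(1+tN^{-\gamma})^{1/2}e^{-ctN^{-\alpha}},\\
\norm{\psi_N(e^{t\mu}-1)}_{\MM_\infty}&\lesssim tN^{-\gamma}.
\end{align*}
If $j=1$, we sum the first estimate over all dyadic $N$. If $j=0$, we use the first estimate for $N^\gamma\le t$. For $N^\gamma>t$ we use the second one and the uniform bound for $\sum_{N>N'}\psi_N$. In both cases the result is $O(t^{-j/\alpha+\chi})$.

For the remainder, \eqref{eq:real} and~\eqref{eq:rem} give
\[
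\abs{\tilde a_n}\lesssim\abs{n}^{-j}\min\{1,t\varrho_n\}e^{-ct\abs{n}^{-\alpha}}.
\]
Apply the bound for $\sum\varrho_n^2$ to $\abs{n}\ge t^{1/\alpha}$ and to each dyadic block below $t^{1/\alpha}$. This yields $\norm{\tilde a}_{\ell^2}\lesssim t^{-j/\alpha+1-\sigma/\alpha}$. If $j=0$, we also have $\norm{\tilde a}_{\ell^2}^2\lesssim N+t^2N^{-2\sigma}$ for every $N\ge1$, and so $\norm{\tilde a}_{\ell^2}\lesssim t^{1/(2\sigma+1)}$. If $j=1$, we also have $\norm{\tilde a}_{\ell^2}^2\lesssim\sum n^{-2}e^{-ct\abs{n}^{-\alpha}}\lesssim t^{-1/\alpha}$. The smaller of the two bounds is $t^{1-\sigma/\nu}$ for $j=0$, and $t^{-1/\alpha+(\nu-\sigma)/\alpha}$ for $j=1$. Since $\norm{\tilde a}_{\MM_\infty}\le\norm{\tilde a}_{\ell^2}$, this proves (a).

(b) The upper bound is (a) with $\sigma=3/2$. For the lower bound let $M=N=\lceil L\sqrt t\,\rceil$, $I=\Z'\cap(N,2N)$ and $y_n=e^{-it\Gamma/(\pi n)}$. By Lemma~\ref{lem:eig},
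\[
\sum_{n\in I}\abs{y_ne^{t\eps_n}-1}\le t\sum_{n\in I}\Bigl\lvert\eps_n-\frac{i\Gamma}{\pi n}\Bigr\rvert\lesssim t\sum_{n\in I}(n^{-2}+\varrho_n)\lesssim\frac tN\le\frac M{L^2},
\]
with constants independent of $L$. So the second part of~\eqref{eq:test} holds for a large fixed $L$. The phase $sx-t\Gamma/(\pi s)$ has second derivative of size $t/N^3\asymp1/M$ for $s\in(N,2N)$, which gives the first part. Now apply~\eqref{eq:lower}.

(c) We construct $h$ and then recover $q$ from Lemma~\ref{lem:kernel}. Take $h_0\equiv0$ for the first claim. For the second claim take $h_0\equiv-\kappa$, which gives $\Gamma=\kappa+\frac12(h(0)+h(\pi))=0$. This fixes $\mu$. Below, $C$ denotes constants independent of a small parameter $\eta\in(0,1)$.

For dyadic $N$ put
\[
t_N=\eta N^\nu,\qquad M_N=\lfloor\eta^4N^{2(\nu-\sigma)}\rfloor,\qquad I_N=\Z'\cap(N,N+M_N).
\]
Since $0<\nu-\sigma\le1/2$, we have $M_N\le N$ and $M_N\to\infty$. Define
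\[
b_n=\cos\frac{(n-N)^2}{M_N}\quad(n\in I_N),\qquad g_N(\tau)=\frac1{t_N}\sum_{n\in I_N}b_n\sin(2n\tau).
\]
Van der Corput's test gives $\norm{g_N}_\infty\le C\sqrt{M_N}/t_N\le C\eta N^{-\sigma}$. As $g_N$ has degree at most $4N$ and $\sigma\notin\Z$, Bernstein's inequality shows that $g=\sum_Ng_N$ satisfies $\norm{g}_{C^\sigma}\le C\eta$. Let $h_1=g$ if $\sigma<1$, and $h_1(\tau)=g(\tau)-g'(0)\sin\tau$ if $\sigma>1$. All frequencies are odd, so $h_1(\pi-\tau)=h_1(\tau)$. Hence the extension of $h_1|_{[0,\pi]}$ by zero lies in $C^\sigma(\R)$. If $\eta$ and $\abs{h_0}$ are small, Lemma~\ref{lem:kernel} provides $q\in C^\sigma$ with $h=h_0+h_1$. When $h_0=0$, we have $q\to0$ as $\eta\to0$.

Given a large $t$, choose $N$ with $t_N/4\le t\le t_N$, which is possible since $\nu\le2$. Put $M=M_N$, $I=I_N$, $u=t/(2t_N)\in[1/8,1/2]$ and
\[
y_n=b_ne^{-it\im\mu(n)}.
\]
Since $\nu\le\gamma+1$, we have $t\abs{\mu''}\le C\eta/N\le1/M$ on $(N,2N)$ for small $\eta$. So the phases $sx\pm(s-N)^2/M-t\im\mu(s)$ have second derivatives with modulus in $[1/M,3/M]$. This gives the first part of~\eqref{eq:test}.

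For $n\in I$, \eqref{eq:rem} gives $t(\eps_n-\mu(n))=iub_n+o(1)t\varrho_n$, and~\eqref{eq:real} gives $t\abs{\re\mu(n)}\le C\eta$. For fixed $\eta$ we also have $t\sum_I\varrho_n\lesssim t_N\sqrt MN^{-\sigma}\lesssim M$. The exponential function is $1$-Lipschitz in the closed left half-plane, and therefore
\[
\sum_{n\in I}\abs{y_ne^{t\eps_n}-b_ne^{iub_n}}\le(C\eta+o(1))M,\qquad t\to\infty.
\]
On the other hand, one more use of van der Corput's test shows that
\[
\im\sum_{n\in I}b_ne^{iub_n}\ge\frac u2\sum_{n\in I}b_n^2\ge\frac M{32}-C\sqrt M.
\]
Thus the second part of~\eqref{eq:test} holds for every sufficiently small $\eta$. Since $N\asymp t^{1/\nu}$ and $M\asymp t^{2(1-\sigma/\nu)}$, the estimate~\eqref{eq:lower} is~\eqref{eq:rough}.
\end{proof}

\begin{remark}
The order of growth of the resolvent does not detect any of these differences. By the maximum principle, $\abs{\Delta(\gl)}\gtrsim\abs{\gl-\gl_n}$ for $\abs{\gl-in}\le1/4$ and large $\abs{n}$. Hence~\eqref{eq:resbound} and~\eqref{eq:real} give $\norm{R(is,A_e)}_{L^p\to L^p}\lesssim1+\abs{s}^\alpha$ for all $p$ and all continuous $q$, and $\alpha$ is optimal by~\eqref{eq:real}. For $p=2$ this bound yields the rate $t^{-1/\alpha}$~\cite{BorTom10}. For $p\ne2$, parts (b) and (c) provide systems in which this rate fails by a power of $t$.
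\end{remark}

\section{The Wave-Heat System}\label{sec:WH}

To bring a string to the form~\eqref{eq:sys}, we introduce the wave speed $c=\sqrt{T/\rho}$, the impedance $Z=\sqrt{\rho T}$ and the total travel time $\ell=\int c^{-1}d\xi$. We define $x\in[0,\pi]$ by $dx=\pi\,d\xi/(\ell c)$ and use the time $t'=\pi t/\ell$. The weighted velocity $\mathsf v=Z^{1/2}v_t$ and stress $\mathsf s=Z^{-1/2}Tv_\xi$ then satisfy
\begin{equation}\label{eq:Liouville}
\mathsf v_{t'}=\mathsf s_x+\tilde q\,\mathsf s,\qquad\mathsf s_{t'}=\mathsf v_x-\tilde q\,\mathsf v,\qquad\tilde q=\tfrac12\partial_x\log Z\in C^{r-1}[0,\pi].
\end{equation}
These substitutions do not affect power bounds for $G_{p,j}$.

For~\eqref{eq:WH} the left end is free, so we choose $z=(\mathsf s,\mathsf v)$ and $q=-\tilde q$. The load is the heat equation with
\[
u_c=-Z(0)^{-1/2}w_\xi(0,\cdot),\qquad y_c=Z(0)^{1/2}w(0,\cdot).
\]
It is regular and impedance passive on $L^2(0,1)$ with the measure $(\pi/\ell)\,d\xi$, see~\cite[Sec.~3]{Pau19b}.

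\begin{proposition}\label{prp:WH}
Let $\rho,T\in C^r[-1,0]$ be positive, where $r\ge1$. For $1\le p\le\infty$ and $j\in\{0,1\}$ the system~\eqref{eq:WH} satisfies
\[
t^{-2j}\lesssim G_{p,j}(t)\lesssim t^{-2j+\theta(3-2r)_+}.
\]
For every $r\in(1,3/2)$ there are coefficients $\rho=T$, arbitrarily close to $1$ in $C^r$, such that $G_{p,j}(t)\asymp t^{-2j+\theta(3-2r)}$ for all $p$ and $j$.
\end{proposition}

\begin{proof}
Let $\zeta=\sqrt{\pi\gl/\ell}$. Up to a constant factor, $R(\gl,A_c)$ has the symmetric kernel
\[
\frac{\cosh(\zeta\xi)\sinh(\zeta(1-\xi'))}{\zeta\cosh\zeta},\qquad0\le\xi\le\xi'\le1.
\]
For small $\omega$ it is $O((1+\abs{\gl})^{-1/2})$ on $\Sigma$. Its values at $\xi=0$ represent $C_cR(\gl,A_c)$ and $R(\gl,A_c)B_c$ up to constants, and so (A1) holds. Both functions in (A2) are multiples of the Laplace transform of $g(t)=(e^{tA_c}f)(0)$. For small $\omega$ the standard heat kernel bound gives
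\[
\abs{g(t)}\lesssim t^{-1/(2p)}e^{-2\omega t}\norm{f}_p,\qquad t>0,
\]
which proves (A2). Finally, $P_c(\gl)=Z(0)\tanh(\zeta)/\zeta$. Integration by parts gives $\re P_c(is)=\int_0^1\abs{w'}^2>0$, where $w=R(is,A_c)B_c$. As $\abs{s}\to\infty$ we have $P_c(is)\sim Z(0)(i\pi s/\ell)^{-1/2}$. Thus (A3) holds with $\alpha=1/2$.

We apply Proposition~\ref{prp:main}(a) with $\sigma=\min\{r-1,1/2\}$. Then $\chi=0$, $\nu=1/2$ and $1-\sigma/\nu=(\nu-\sigma)/\alpha=(3-2r)_+$, which gives the first claim. For the second claim we fix the load with $\ell=Z(0)=1$ and take $q$ from Proposition~\ref{prp:main}(c). This load and this $q$ are realised by
\[
\rho(\xi)=T(\xi)=\exp\Bigl(2\int_{\pi(\xi+1)}^\pi q(x)\,dx\Bigr).\qedhere
\]
\end{proof}

\section{The String with an Acoustic Boundary Condition}\label{sec:ABC}

For~\eqref{eq:ABC} the left end is fixed, so in~\eqref{eq:Liouville} we choose $z=(\mathsf v,\mathsf s)$ and $q=\tilde q$. The load has the state $x_c=(\delta,\delta_t)$, and
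\[
u_c=-Z(1)^{1/2}v_t(1,\cdot),\qquad y_c=Z(1)^{-1/2}T(1)\delta_t.
\]
We equip $X_c=\C^2$ with the squared norm $\frac{\pi T(1)}{\ell\beta}(k\abs{\delta}^2+m\abs{\delta_t}^2)$, so that $\Omega$ consists of two points. The load is then passive, because
\[
\frac12\frac{d}{dt'}\norm{x_c}^2=\re\bigl(u_c\overline{y_c}\bigr)-\frac{T(1)d}{\beta}\abs{\delta_t}^2.
\]
In the original variables the constant~\eqref{eq:Gamma} will be a positive multiple of
\[
\Gamma_0=\frac{\beta c(1)}{m}+\frac12\Bigl(\int_0^1\frac{q_0(\xi)^2}{c(\xi)}\,d\xi-q_0(0)-q_0(1)\Bigr),\qquad q_0=\frac c4\,\frac{(\rho T)'}{\rho T}.
\]
For constant coefficients $\Gamma_0>0$. For $\rho=T=e^{2a\xi}$ we get $\Gamma_0=\beta/m+a^2/2-a$, which vanishes, for instance, when $a=1$ and $m=2\beta$. In that case the dispersion of the string cancels the dispersion of the boundary to leading order.

\begin{proposition}\label{prp:ABC}
Let $\rho,T\in C^r[0,1]$ be positive, where $r\ge1$. For $1\le p\le\infty$ and $j\in\{0,1\}$ the system~\eqref{eq:ABC} has the following properties.
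\begin{itemize}
\item[(a)] If $r\ge5/2$ and $\Gamma_0\ne0$, then $G_{p,j}(t)\asymp t^{-j/2+\theta/4}$. Moreover, some solution with $v_t(\cdot,0),v_\xi(\cdot,0)\in L^\infty(0,1)$ and $\delta(0)=\delta_t(0)=0$ has energy tending to zero, while
\[
\limsup_{t\to\infty}\bigl(\norm{v_t(\cdot,t)}_\infty+\norm{v_\xi(\cdot,t)}_\infty\bigr)=\infty.
\]
\item[(b)] If $r\ge5/2$ and $\Gamma_0=0$, then
\[
t^{-j/2}\lesssim G_{p,j}(t)\lesssim t^{-j/2+\theta(3-r)_+/2}.
\]
If $5/2\le r<3$ and $\beta/m$ is small enough, depending on $r$, then the upper bound is attained by some $\rho=T\in C^r$ with $\Gamma_0=0$.
\item[(c)] If $1\le r<5/2$, then
\[
G_{p,0}(t)\lesssim t^{\theta/(2r-1)},\qquad G_{p,1}(t)\lesssim t^{-1/2+\theta/4},
\]
and neither exponent can be lowered in the class $C^r$. For $r\notin\{1,2\}$ the first bound is attained by coefficients $\rho=T$ arbitrarily close to $1$ in $C^r$.
\end{itemize}
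\end{proposition}

\begin{proof}
The matrix $A_c$ is Hurwitz, so (A1) and (A2) hold for small $\omega$. With $\zeta=\pi\gl/\ell$ the transfer function is
\[
P_c(\gl)=\frac{\beta c(1)\,\zeta}{m\zeta^2+d\zeta+k},
\qquad\text{and}\qquad
\re P_c(\gl)=\frac{\beta c(1)\,d\,\abs{\zeta}^2}{\abs{m\zeta^2+d\zeta+k}^2}\quad\text{on } i\R.
\]
Hence (A3) holds with $\alpha=2$ and $\kappa=\ell\beta c(1)/(\pi m)$. Since $q(x)=(\ell/\pi)q_0(\xi)$, a change of variables in~\eqref{eq:Gamma} gives $\Gamma=(\ell/\pi)\Gamma_0$.

Put $\sigma=\min\{r-1,2\}$. If $r\le5/2$, then $1-\sigma/\nu=1/(2r-1)\ge1/4$ and $(\nu-\sigma)/2=1/4$. If $r\ge5/2$, both numbers equal $(3-r)_+/2$. All the displayed rates thus follow from parts (a) and (b) of Proposition~\ref{prp:main}.

For the extremal coefficients we fix the load with $\ell=c(1)=Z(1)=1$, for which $\kappa=\beta/(\pi m)$. We take $q$ from Proposition~\ref{prp:main}(c) and set
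\[
\rho(\xi)=T(\xi)=\exp\Bigl(-2\int_{\pi\xi}^\pi q(x)\,dx\Bigr).
\]
This proves the attainment claims in (b) and (c). For $r\in\{1,2\}$ the first exponent in (c) is optimal because $C^{r'}\subset C^r$ for $r'>r$. The second exponent is attained by constant coefficients.

It remains to prove the last claim of (a). Since $G_{2,1}(t)\to0$ and $T_e(t)$ is contractive, the energy of every solution tends to zero. By Lemma~\ref{lem:red}, the compression of $T_e(t)$ to the string has $L^\infty$-norm comparable to $t^{1/4}$ for large $t$. The uniform boundedness principle provides the required initial state.
\end{proof}

\end{document}
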